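# Finite-Time Consensus with Constant Weights on Star-Mesh Hybrid Sensor Networks of More Than Six Stars

Claude

*Autonomous unpublished manuscript*

*Abstract*—The fastest symmetric consensus weights on the Star-Mesh Hybrid network with K-partite core (SMHK) are known. We ask what is gained by dropping symmetry. Little gain might be expected, since every link outside the core is a bridge, and a bridge must have the same weight in both directions. We prove that a constant real weight matrix, with entries of both signs, computes the exact average of $N$ sensors in $N-1$ steps. This holds for stars of any size and for every core of $n\ge2$ sets of $k\ge2$ nodes, except that the cores $K_{2,2}$ and $K_{3,3}$ are left open. It also holds on every network that splits into two connected halves of equal size joined by a triangle. The fraction one half is sharp: a complete graph on $r\ge3$ nodes with a tail of $m$ nodes admits finite-time weights exactly when $m\le r-2$. On SMHK networks whose stars have $L$ branches of length $m$, at least $2L(m-1)-1$ steps are necessary. The existence proofs use topological degree and do not bound the size of the weights.

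## I. INTRODUCTION

Sensors that communicate only with their neighbors can compute the mean of their measurements by repeating one linear update. Xiao and Boyd [1] posed the problem of choosing the weights so that the asymptotic convergence factor is as small as possible. For symmetric weights this is a semidefinite program. Jafarizadeh and Jamalipour [2] treated that program analytically on the SMHK network, in which equal stars are attached to the nodes of a complete multipartite core. They observed that the optimal factor is governed mainly by the size of the stars.

Without symmetry the problem is not convex, and it has been approached by numerical methods [3]. A constant matrix is known to give the exact average in finite time on special topologies such as de Bruijn digraphs [4]. On general connected networks, finite-time averaging has been obtained with time-varying weights [5], [6] or with memory at the nodes [7]. The inverse eigenvalue problem for Laplacians of a given graph has been studied for symmetric positive weights [8]. We know of no published result that determines the nonsymmetric optimum on star-mesh hybrids.

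These networks are a severe test for nonsymmetric weights. Preservation of the average forces the weights on a bridge to be symmetric, so on a tree nothing can be gained. In an SMHK network the only freedom left is a circulation inside the core, and the core may be arbitrarily small compared with the stars. Can such a circulation remove the slow modes of all the stars?

In this work we show that it can. For all cores but two, the optimal asymptotic factor is zero, and every conjugation-symmetric spectrum inside the unit disc can be assigned. We also show that a single tail holding half of the nodes prevents finite-time consensus, and that on a fixed core the number of steps must grow in proportion to the size of the stars when their branches have length at least two.

Our weight matrices consist of symmetric weights on a spanning forest and one rank-one term in the core. This gives a multiplicative inverse eigenvalue problem. Friedland [9] used topological degree to solve such problems over the complex numbers, and Eremenko and Gabrielov [10] used a real degree for pole placement. The use of weights on widely separated scales goes back to Fisher and Fuller [11]. In our problem the ordinary real degree can vanish, because exchanging two branches can reverse orientation. We remove this cancellation with a second sign, read from the eigenvectors of the forest.

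Section II fixes notation and collects the tools. Section III states the results and Section IV proves them. Section V gives numerical illustrations, and Section VI concludes the paper.

## II. PRELIMINARIES

This section describes the averaging problem, the constraint imposed by bridges, and the form of degree theory that is needed.

### A. Distributed Consensus

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph with $N$ nodes. Put $J=\mathbf 1\mathbf 1^T/N$ and $d=N-1$, and let $\mathbf e_u$ be the unit vector of node $u$. A *weight matrix* is a real matrix $W$ with

$$W\mathbf 1=\mathbf 1,\qquad \mathbf 1^TW=\mathbf 1^T,\qquad W_{uv}=0\ \text{ if } u\ne v \text{ and } \{u,v\}\notin\mathcal E. \tag{1}$$

As in [1], its entries may be negative. The iteration $x(t+1)=Wx(t)$ has asymptotic convergence factor $\rho(W-J)$, where $\rho$ is the spectral radius. It gives the exact average at time $t$ for every input if and only if $W^t=J$. The subspace $\mathbf 1^\perp$ is invariant, so $\rho(W-J)=0$ if and only if $W^{N-1}=J$.

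We call $\mathcal G$ *assignable* if every monic polynomial of degree $d$ with positive coefficients is the characteristic polynomial of $W-I$ on $\mathbf 1^\perp$ for some weight matrix $W$. A monic real polynomial whose roots have negative real parts has positive coefficients. Hence, on an assignable network, every list of $d$ numbers in the open unit disc that is closed under conjugation is the spectrum on $\mathbf 1^\perp$ of a weight matrix. The polynomial $(z+1)^d$ gives $W^{N-1}=J$.

### B. Bridges

For a set $U$ of nodes, subtracting its column sums from its row sums in (1) gives

$$\sum_{u\in U,\ v\notin U}(W_{uv}-W_{vu})=0 .$$

Taking $U$ to be one side of a bridge $\{u,v\}$ shows that $W_{uv}=W_{vu}$.

### C. Degree of a Proper Map

Let $\Omega$ and $\Omega'$ be open subsets of $\mathbb R^d$, with $\Omega'$ connected. Let $p:\Omega\to\Omega'$ be smooth and proper, meaning that compact sets have compact preimages. The sum of the signs of the Jacobian determinant of $p$ over the preimages of a regular value does not depend on that value. This sum is the *degree* of $p$. If it is nonzero, then $p$ is onto [12].

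## III. MAIN RESULTS

A *hybrid network* consists of a core graph, whose nodes are called *hubs*, and disjoint trees, one attached at each hub. We call these trees *stars* and count each hub as a node of its star. In the SMHK network of order $(n,m,k,L)$, the core is the complete $n$-partite graph with $k$ hubs in each set, and every hub carries $L$ paths of $m$ nodes. Thus $N=nk(Lm+1)$. As in the analysis of [2], we take $n,k\ge2$ throughout.

*Theorem 1:* Let the core of a hybrid network be complete $n$-partite with $k$ hubs in each set, where $n,k\ge2$ and $(n,k)\notin\{(2,2),(2,3)\}$. Suppose that all stars have the same number $q\ge2$ of nodes; their shapes may differ. Then the network is assignable. In particular, for these $n,k$ and all $m,L\ge1$, the SMHK network has a weight matrix with

$$W^{N-1}=J .$$

The next result needs no symmetry. It applies even when all but three of the links are bridges.

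*Theorem 2:* Suppose that $\mathcal V$ is partitioned into sets $P$ and $Q$ that induce connected subgraphs, with $|Q|=\lfloor N/2\rfloor$. If some triangle has two nodes in $P$ and one in $Q$, then $\mathcal G$ is assignable.

*Corollary 1:* A hybrid network with an even number of stars, all of the same size, is assignable if its core is 2-connected and contains a triangle.

The fraction one half in Theorem 2 is sharp. A *tail* is a path that is joined to the rest of the network only by a bridge at one of its ends.

*Theorem 3:* Suppose that $\mathcal G$ has a tail of $m\ge1$ nodes and that $N\ge m+2$. If a weight matrix satisfies $W^t=J$, then $t\ge2m+1$ and $N\ge2m+2$. A complete graph on $r\ge3$ nodes with one tail of $m$ nodes has such a weight matrix if and only if $m\le r-2$.

The size of the stars, which governs the rate in [2], reappears in the number of steps.

*Theorem 4:* If a weight matrix on the SMHK network of order $(n,m,k,L)$ satisfies $W^t=J$, then it is not symmetric, it has a negative entry, and

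$$t\ge\max\{2m+2,\ 2L(m-1)-1\}.$$

Consequently, for a fixed core covered by Theorem 1 and for $m\ge2$, the least number of steps is $\Theta(Lm)$.

## IV. PROOF OF THE MAIN RESULTS

We first reduce assignability to a combinatorial condition, and then verify this condition on the networks of Section III.

### A. A Sufficient Condition for Assignability

Fix the following data.

- Three disjoint trees $\mathcal T_1,\mathcal T_2,\mathcal T_3$ in $\mathcal G$ that cover $\mathcal V$, with roots $v_1,v_2,v_3$, and an edge $\bar e$ of $\mathcal G$ that joins two of them. Let $\mathcal F$ consist of $\bar e$ and the edges of the trees, so that $|\mathcal F|=N-2$.
- Vectors $a,b\in\mathbf 1^\perp$ such that $a_ub_v=0$ whenever $u$ and $v$ are distinct and not adjacent. The vector $b$ is supported on the roots, and we write $b_i$ for $b_{v_i}$.
- A set $S_0\subseteq\mathcal F\setminus\{\bar e\}$, either empty or consisting of one edge $e_0$. In the second case we require $b^Ta=0$.

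For $e=\{u,v\}\in\mathcal F$ let $\alpha_e=\mathbf e_u-\mathbf e_v$. On $\mathcal T_i$ we take $u$ to be the end nearer to $v_i$, and for $\bar e$ we fix either orientation.

For $S\subseteq\mathcal F$, let $\Pi_S$ be the orthogonal projection onto the vectors orthogonal to all $\alpha_e$ with $e\in S$. It averages a vector over each component $C$ of the forest $(\mathcal V,S)$. Writing $a(C)=\sum_{u\in C}a_u$, define

$$f(S)=b^T\Pi_Sa=\sum_C\frac{a(C)\,b(C)}{|C|}. \tag{2}$$

Given an ordering $e_1,\dots,e_D$ of $\mathcal F\setminus S_0$, put $S_j=S_0\cup\{e_1,\dots,e_j\}$. The ordering is *alternating* if $f(S_{j-1})f(S_j)<0$ for $j=1,\dots,D$.

*Proposition 1:* The network is assignable if the following conditions hold.

(a) $f(S)\ne0$ whenever $S_0\subseteq S\subseteq\mathcal F$.

(b) An alternating ordering exists.

(c) Every alternating ordering ends with $\bar e$.

*Proof:* Let $\mathcal I=\mathcal F\cup\{*\}$, a set of $d$ indices. For $w\in\mathbb R^{\mathcal I}$ put

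$$A(w)=\sum_{e\in\mathcal F}w_e\alpha_e\alpha_e^T,\qquad M(w)=A(w)+w_*ab^T. \tag{3}$$

Then $I+M(w)$ is a weight matrix.

Write $M=U\operatorname{diag}(w)V^T$, where the columns of $U$ are the $\alpha_e$ and $a$, and those of $V$ are the $\alpha_e$ and $b$. The characteristic polynomial of $M$ on $\mathbf 1^\perp$ equals that of $\operatorname{diag}(w)V^TU$. It is therefore $\sum_{j=0}^dp_j(w)z^{d-j}$, with

$$p_j(w)=(-1)^j\sum_{X\subseteq\mathcal I,\ |X|=j}c(X)\,w^X,\qquad w^X=\prod_{i\in X}w_i. \tag{4}$$

Here $c(X)$ is the principal minor of $V^TU$ on $X$, and $c(\emptyset)=1$. For $S\subseteq\mathcal F$ we have

$$c(S)>0,\qquad c(S\cup\{*\})=c(S)f(S). \tag{5}$$

The first minor is a Gram determinant of independent vectors, and the second formula follows by taking a Schur complement.

Let $\mathcal O$ be the open orthant in which $w_e>0$ for $e\in\mathcal F\setminus S_0$, $w_e<0$ for $e\in S_0$, and $w_*f(S_0)<0$. Let $\Omega$ be the set of $w\in\mathcal O$ at which all $p_j(w)$ are positive. We shall show that $p=(p_1,\dots,p_d)$ maps $\Omega$ onto $(0,\infty)^d$.

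*Step 1: The coefficients control the weights.* Fix $K\ge1$, and let $\Omega_K$ be the cone of those $w\in\Omega$ with $p_j\le Kp_1^j$ for all $j$. The constants $C_1,C_2$ below depend only on $K$ and the data.

If $S_0=\{e_0\}$, we claim that

$$|w_i|\le C_1|w_{e_0}|\qquad(i\in\mathcal I,\ w\in\Omega_K). \tag{6}$$

By homogeneity take $w_{e_0}=-1$. Since $b^Ta=0$, we have $p_1=-2\sum_{e\in\mathcal F}w_e>0$. Hence the other edge weights lie in $(0,1)$ and $p_1\le2$, so all $p_j$ are bounded.

Suppose that $|w_*|\to\infty$ along a sequence. Pass to a subsequence on which the edge weights converge, and let $S\ni e_0$ be the set of edges with nonzero limit. By (4), (5) and (a),

$$|p_{|S|+1}/w_*|\to|c(S)f(S)\lim w^S|\ne0 .$$

This contradicts boundedness and proves (6).

Next, for either choice of $S_0$, we claim that for all $w\in\Omega_K$ and $R>0$,

$$C_2^{-1}\le\frac{\max_{0\le j\le d}\,p_j(w)R^{-j}}{\prod_{i\in\mathcal I}\max(1,|w_i|/R)}\le C_2. \tag{7}$$

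The upper bound follows from (4). For the lower bound take $R=1$ by homogeneity, and suppose that the ratio tends to zero along a sequence. We may assume that $|w_i|\to\infty$ for $i$ in some set $Y$, and that the other coordinates converge.

By (6), the set $Y$ is empty or contains $S_0$. Thus $c(Y)\ne0$, by (5) and (a). Now $|p_{|Y|}/w^Y|\to|c(Y)|$, while the denominator in (7) is comparable to $|w^Y|$. This contradiction proves (7).

If $p(w)$ ranges over a compact subset of $(0,\infty)^d$, then $w$ stays in one $\Omega_K$, and it is bounded by (7). Since $|p_d|=|c(\mathcal I)w^{\mathcal I}|$, its coordinates also stay away from zero. Hence $p:\Omega\to(0,\infty)^d$ is proper.

*Step 2: The preimages of one value.* For small $\varepsilon>0$, consider the value

$$p_j=\varepsilon^{j(j+1)/2},\qquad j=1,\dots,d .$$

Its preimages lie in $\Omega_1$, and the numerator in (7) equals $\prod_{j=1}^d\max(1,\varepsilon^j/R)$. Any numbers $x_1\ge\dots\ge x_d>0$ satisfy

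$$x_1\cdots x_j=\min_{R>0}R^j\prod_{i=1}^d\max(1,x_i/R).$$

Therefore (7) shows that the $j$-th largest of the $|w_i|$ is within a constant factor of $\varepsilon^j$.

Each preimage thus determines an ordering $i_1,\dots,i_d$ of $\mathcal I$ such that $w_{i_j}=\varepsilon^jy_j$, with $|y_j|$ and $1/|y_j|$ bounded independently of $\varepsilon$. Put $X_j=\{i_1,\dots,i_j\}$. By (4), the equations become

$$(-1)^jc(X_j)\,y_1\cdots y_j+\varepsilon\,r_j(y,\varepsilon)=1,\qquad j=1,\dots,d, \tag{8}$$

where the $r_j$ are polynomials.

If some $c(X_j)$ is zero, there is no such solution for small $\varepsilon$. Otherwise the system at $\varepsilon=0$ has the unique solution

$$y_j=-c(X_{j-1})/c(X_j),$$

and its Jacobian there is triangular with diagonal entries $1/y_j$. By compactness and the implicit function theorem, the ordering then contributes exactly one solution for small $\varepsilon$. This solution is nondegenerate, and it tends to the one displayed as $\varepsilon\to0$.

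We determine when it lies in $\mathcal O$. By (5), an edge that precedes $*$ receives a negative weight, so only an edge of $S_0$ may precede $*$. If $S_0=\{e_0\}$, the index $*$ cannot come first, because $c(\{*\})=b^Ta=0$. The ordering must therefore list $S_0$, then $*$, and then the remaining edges $e_1,\dots,e_D$.

The sign of $w_*$ is then that of $-f(S_0)$, as required, and the sign of $w_{e_j}$ is that of $-f(S_{j-1})f(S_j)$. So the preimages in $\Omega$ correspond one-to-one to the alternating orderings.

Let $\operatorname{sgn}\pi$ be the sign of an alternating ordering $\pi$ relative to a fixed reference ordering. The product of the signs of the $y_j$ is constant on $\mathcal O$. Hence the Jacobian determinant of $p$ at the preimage belonging to $\pi$ has sign $\pm\operatorname{sgn}\pi$, where the first factor does not depend on $\pi$.

*Step 3: A second sign.* Let $w\in\Omega$. Since all $p_j$ are positive, $M(w)$ has no positive eigenvalue. By Sylvester's law of inertia, $A(w)$ has exactly $D$ positive eigenvalues.

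An eigenvector $\phi$ for one of them cannot satisfy $b^T\phi=0$, since it would then be an eigenvector of $M(w)$ with the same eigenvalue. These eigenvalues are therefore simple. List them in decreasing order, and choose unit eigenvectors $\phi_1,\dots,\phi_D$ with $b^T\phi_j>0$. These vectors depend continuously on $w\in\Omega$.

Consider the square matrix $(\alpha_e^T\phi_j)$, with rows indexed by $e\in\mathcal F\setminus S_0$ in the reference order. It is invertible. Indeed, a nonzero combination $x$ of the $\phi_j$ has $x^TAx>0$, whereas $\alpha_e^Tx=0$ for all these $e$ would give $x^TAx\le0$. Hence

$$\omega(w)=\operatorname{sgn}\det(\alpha_e^T\phi_j)$$

is locally constant on $\Omega$.

We evaluate $\omega$ at the preimage belonging to an alternating ordering $\pi$, as $\varepsilon\to0$. The matrix $\sum_{e\in S_j}w_e\alpha_e\alpha_e^T$ has $j$ positive and $|S_0|$ negative eigenvalues. Their moduli are at least a constant multiple of $\min_{e\in S_j}|w_e|$. The remaining terms of $A$ have norm $O(\varepsilon)$ times this minimum.

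It follows that the span of $\phi_1,\dots,\phi_j$, together with the eigenvector for the negative eigenvalue if there is one, tends to the span of $\{\alpha_e:e\in S_j\}$. By orthogonality, the line through $\phi_j$ tends to the line through

$$\psi_j=\Pi_{S_{j-1}}\alpha_{e_j}.$$

Since

$$f(S_{j-1})-f(S_j)=(b^T\psi_j)(a^T\psi_j)/\|\psi_j\|^2\ne0,$$

we have $b^T\psi_j\ne0$. Thus $\phi_j\to\operatorname{sgn}(b^T\psi_j)\,\psi_j/\|\psi_j\|$. The matrix $(\alpha_{e_i}^T\psi_j)$ is triangular with positive diagonal, so for small $\varepsilon$,

$$\omega=\operatorname{sgn}\pi\cdot\prod_{j=1}^D\operatorname{sgn}(b^T\psi_j).$$

The product is the same for all alternating orderings. By (c) we have $e_D=\bar e$, so $\psi_D$ does not depend on $\pi$. For $j<D$, the edge $e_j$ lies in some $\mathcal T_i$. It joins a component $C$ on the side of $v_i$ to a component that contains no root. As $b^T\psi_j\ne0$, the component $C$ contains $v_i$, and $b^T\psi_j=b_i/|C|$. The sign of this factor depends only on the edge.

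*Step 4: The degree.* Let $\Omega_+$ and $\Omega_-$ be the subsets of $\Omega$ on which $\omega=1$ and $\omega=-1$. Both are open and closed in $\Omega$, so $p$ is proper on each of them.

By Steps 2 and 3, the product of $\omega$ and the Jacobian sign is the same at all preimages of the chosen value. Therefore

$$\big|\deg(p|_{\Omega_+})-\deg(p|_{\Omega_-})\big|$$

equals the number of alternating orderings, which is positive by (b). One of the two degrees is nonzero, and $p$ is onto. ∎

### B. A Lattice Path

The orderings will be built by growing the three trees from their roots, one node at a time. The following lemma tells us which tree to grow.

*Lemma 1:* Let $N_1,N_2\ge1$ be integers, and let $N_3$ equal $N_1+N_2$ or $N_1+N_2-1$. Put $\theta_i=N_i/(N_1+N_2)$ for $i=1,2$, and

$$g(\ell_1,\ell_2,\ell_3)=\frac{\theta_1^2}{\ell_1}+\frac{\theta_2^2}{\ell_2}-\frac{\gamma}{\ell_3}. \tag{9}$$

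Start at an integer point with $1\le\ell_i\le N_i$, $\ell_3=\ell_1+\ell_2-1$ and $|\theta_2\ell_1-\theta_1\ell_2|<1$. For all $\gamma<1$ sufficiently close to $1$, there is a path from this point to $(N_1,N_2,N_3)$ that raises one coordinate by one at each step, and along which $g$ alternates in sign. The first value of $g$ is negative. The last is positive if $N_3=N_1+N_2$ and negative otherwise.

*Proof:* Put $\delta=\theta_2\ell_1-\theta_1\ell_2$. Until $(\ell_1,\ell_2)=(N_1,N_2)$, raise $\ell_1$ when $\delta\le0$ and raise $\ell_2$ when $\delta>0$. The sign of $\delta$ is that of $\ell_1/N_1-\ell_2/N_2$, so this rule never exceeds $N_1$ or $N_2$. It also preserves $|\delta|<1$.

With $s=\ell_1+\ell_2$, we have $\ell_1\ell_2\ge s-1$, and hence

$$\frac1s\le\frac{\theta_1^2}{\ell_1}+\frac{\theta_2^2}{\ell_2}=\frac1s\Big(1+\frac{\delta^2}{\ell_1\ell_2}\Big)<\frac1{s-1}.$$

So, for $\gamma<1$ close to $1$, we have $g>0$ at $\ell_3=s$ and $g<0$ at $\ell_3=s-1$ for each of the finitely many pairs visited. Now alternate between raising $\ell_3$ and applying the rule, beginning with $\ell_3$. ∎

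We also need a vector $b$ adapted to (9). The equation

$$\theta_1^2-\frac{\theta_2^2}{y}-\frac{\gamma}{y-1}=0$$

has a root $y>1$, since its left side tends to $-\infty$ as $y\downarrow1$ and to $\theta_1^2$ as $y\to\infty$. For this root,

$$(b_1,b_2,b_3)=(1,-y,y-1)\quad\text{satisfies}\quad\frac{\theta_1^2}{b_1}+\frac{\theta_2^2}{b_2}-\frac{\gamma}{b_3}=0. \tag{10}$$

Below, $\ell_i$ denotes the size of the component of $v_i$ in $(\mathcal V,S)$.

### C. Proof of Theorem 2 and Corollary 1

Let the triangle consist of $v_1,v_2\in P$ and $v_3\in Q$. Take a spanning tree of $P$ containing $v_1v_2$, and delete this edge to obtain $\mathcal T_1$ and $\mathcal T_2$. Let $\mathcal T_3$ be a spanning tree of $Q$. Their sizes $N_1,N_2,N_3$ satisfy the hypothesis of Lemma 1, with starting point $(1,1,1)$.

Choose $\gamma$ as in that lemma, avoiding the finitely many values for which $g$ vanishes at some point of $\{1,\dots,N\}^3$. Take $S_0=\emptyset$ and $b$ as in (10). Let $a$ be supported on the triangle, with

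$$a_{v_1}b_1=\theta_1^2,\qquad a_{v_2}b_2=\theta_2^2,\qquad a_{v_3}b_3=-\gamma .$$

By (10), $a\in\mathbf 1^\perp$. Take $\bar e=v_1v_2$ if $N_3=N_1+N_2$, and $\bar e=v_1v_3$ otherwise.

If $\bar e\notin S$, then $f(S)=g(\ell_1,\ell_2,\ell_3)\ne0$. If $\bar e\in S$, let $v_i$ be the root not on $\bar e$, and let $C$ be the component of the other two roots. Then

$$f(S)=a_{v_i}b_i\big(1/\ell_i+1/|C|\big).$$

This is always negative for the first choice of $\bar e$ and always positive for the second. Conditions (a) and (c) follow.

Grow the trees along the path of Lemma 1, and add $\bar e$ last. The last step also reverses the sign of $f$, so (b) holds. Proposition 1 proves Theorem 2. ∎

For Corollary 1, let $v_1v_2v_3$ be a triangle in the core. A 2-connected graph has an ordering of its nodes that begins with $v_1$, ends with $v_3$, and in which every initial segment and every final segment is connected [13]. Cut this ordering of the hubs in the middle, and keep each star with its hub. The two halves are connected and have equal size. Let $P$ be the half containing $v_2$, and apply Theorem 2. ∎

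### D. Proof of Theorem 1

If $n\ge3$ and $nk$ is even, Corollary 1 applies. Two cases remain:

- the *bipartite case*, in which $n=2$ and $k\ge4$;
- the *odd case*, in which $nk$ is odd and hence $n,k\ge3$.

*The common beginning.* Choose the roots $v_1,v_2,v_3$ in one set of the core. Outside this set, choose distinct *marked* hubs $u_1,u_2,u_3,u_3'$. In the odd case choose two more, $u_1'$ and $u_2'$.

Split the hubs into three groups, so that group $i$ contains $v_i$ and the marked hubs with subscript $i$. The sizes of the groups are

$$\big(\lfloor k/2\rfloor,\ \lceil k/2\rceil,\ k\big)\ \text{ in the bipartite case},\qquad\Big(\tfrac{nk-3}2,\ \tfrac{nk-3}2,\ 3\Big)\ \text{ in the odd case}.$$

To form $\mathcal T_i$, join $v_i$ to the marked hubs of its group. Join every other hub of the group to $v_i$ or to $u_i$; it is adjacent to at least one of them. Then add the stars of these hubs. Let $N_i$ be the size of $\mathcal T_i$, and put $\theta_i=N_i/(N_1+N_2)$ for $i=1,2$. Note that $|\theta_1-\theta_2|\le1/5$.

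Take $S_0=\{v_1u_1\}$. The vector $a$ will be supported on the marked hubs. All of them are adjacent to all three roots, and $b^Ta=0$.

Let $\gamma<1$ be close to $1$, and put $\nu=\theta_1^2+\theta_2^2/2$, so that $\nu<\gamma$. In both cases we shall have $b_1=1$, $b_2<0$, $b_3\ne0$, and

$$a_{u_1}b_1=\theta_1^2,\quad a_{u_2}b_2=\theta_2^2,\quad a_{u_3}b_3=-\nu,\quad a_{u_3'}b_3=-(\gamma-\nu). \tag{11}$$

Begin the ordering with $v_3u_3$, $v_2u_2$ and $v_3u_3'$. The successive values of $f$, starting from $S_0$, are

$$\frac{\theta_1^2}2>0,\qquad-\frac{\theta_2^2}4<0,\qquad\frac{\theta_2^2}4>0,\qquad g(2,2,3)<0 .$$

The point $(2,2,3)$ is a valid start for Lemma 1. From here on, $f=g$ as long as neither $\bar e$ nor another marked hub is added.

*The bipartite case.* Take $b$ from (10), so that $a\in\mathbf 1^\perp$, and take $\bar e=u_1v_2$. Since $N_3=N_1+N_2$, Lemma 1 completes the three trees with alternating signs and ends with $f>0$.

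Let $S$ be any set containing $S_0$ and $\bar e$. The component $C$ of $v_1$ and $v_2$ has $b(C)=1-y<0$. Its value $a(C)$ is either $a_{u_1}$ or $a_{u_1}+a_{u_2}=\gamma/b_3$, and both are positive. The component of $v_3$ contributes a nonpositive term to (2). Hence $f(S)<0$. This proves both (b) and (c).

*The odd case.* Here $N_1=N_2\ge3q$, $N_3=3q$ and $\theta_1=\theta_2=1/2$. Put $\sigma=(-1)^q$ and $\xi=1/(4N)$, and let $\Lambda$ be large. Take $\bar e=u_1v_3$ and

$$(b_1,b_2,b_3)=(1,\ -1-\sigma/\Lambda,\ \sigma/\Lambda).$$

By (11), $a(\mathcal T_3)=-\sigma\gamma\Lambda$. Choose $a_{u_1'}$ and $a_{u_2'}$ so that

$$a(\mathcal T_1)=\tfrac12\sigma\gamma\Lambda(1+\xi),\qquad a(\mathcal T_2)=\tfrac12\sigma\gamma\Lambda(1-\xi).$$

Then $a\in\mathbf 1^\perp$. The $O(1)$ terms below are bounded as $\Lambda\to\infty$.

First apply Lemma 1 with end point $(\lceil3q/2\rceil,\lceil3q/2\rceil,3q)$. The values of $\theta_1,\theta_2$ for this end point are again $1/2$. Since $\lceil3q/2\rceil\le2q$, the trees $\mathcal T_1$ and $\mathcal T_2$ can be grown this far without using the stars of $u_1'$ and $u_2'$. This stage completes $\mathcal T_3$ and ends with $\sigma f>0$.

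Next add $v_2u_2'$. Then

$$\sigma f=-\frac{\gamma\Lambda(1-\xi)}{2\ell_2}+O(1)<0 .$$

Now add $v_1u_1'$, which restores $\ell_1=\ell_2$. From this point on,

$$\sigma f=\frac{\gamma\Lambda}2\Big(\frac{1+\xi}{\ell_1}-\frac{1-\xi}{\ell_2}\Big)+O(1).$$

This is positive when $\ell_1=\ell_2$ and negative when $\ell_1=\ell_2+1$. We therefore complete $\mathcal T_1$ and $\mathcal T_2$ by growing them in turn, and we end with $\sigma f>0$.

Let $S$ be any set containing $S_0$ and the three edges $\bar e$, $v_3u_3$, $v_3u_3'$. Let $C$ be the component of $v_1$ and $v_3$, and let $C'$ be that of $v_2$. Then

$$f(S)=-b_2\Big(\frac{a(C)}{|C|}-\frac{a(C')}{|C'|}\Big),$$

where

$$\sigma a(C)\le-\tfrac12\gamma\Lambda(1-\xi)+O(1),\qquad\sigma a(C')\ge-O(1).$$

Hence $\sigma f(S)<0$. In particular, adding $\bar e$ at the end of our ordering reverses the sign, which proves (b).

The same inequality shows that every alternating ordering ends with one of these three edges. It cannot end with $v_3u_3$. Otherwise an edge in the star of $u_3$, which exists because $q\ge2$, would be added while that star is separated from all roots, and $f$ would not change. The same applies to $v_3u_3'$. This proves (c).

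*Condition (a).* In both cases, (b) and (c) were deduced from finitely many strict inequalities for $f$. These survive a small perturbation of $a$ among the vectors of $\mathbf 1^\perp$ supported on the marked hubs.

On that space, $f(S)=(\Pi_Sb)^Ta$ is a nonzero linear function of $a$ unless $\Pi_Sb$ is constant on the marked hubs. This never happens for $S\supseteq S_0$:

- In the odd case, and in the bipartite case with $\bar e\notin S$, the vector $\Pi_Sb$ is positive at $u_1$ and nonpositive at $u_2$.
- In the bipartite case with $\bar e\in S$, it is negative at $u_1$ and nonnegative at $u_3$.

A generic small perturbation therefore gives (a), and Proposition 1 proves Theorem 1. ∎

### E. Proof of Theorems 3 and 4

For Theorem 3, let $o$ be the free end of the tail. Every edge at a node of the tail is a bridge. By Section II-B, $Wx=W^Tx$ for every $x$ supported on the tail. By induction,

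$$x=W^m\mathbf e_o=(W^T)^m\mathbf e_o ,$$

and this vector is supported on the tail and the node to which it is attached. Its entries sum to one, so

$$(W^{2m})_{oo}=\|x\|^2\ge\frac1{m+1}>\frac1N .$$

Thus $W^{2m}\ne J$. If $W^t=J$, then $W^{t'}=J$ for all $t'\ge\min(t,N-1)$. Both $t$ and $N-1$ must therefore exceed $2m$.

For the complete graph with a tail, $N=r+m$, so this condition reads $m\le r-2$. Conversely, suppose that $m\le r-2$. Let $Q$ consist of the tail, its hub, and $\lfloor N/2\rfloor-m-1$ further hubs. Theorem 2 then applies. ∎

For Theorem 4, note that the spectrum of $W$ consists of a simple eigenvalue $1$ and zeros. If $W$ were symmetric, it would equal $J$, contrary to (1).

At a leaf $o$ whose bridge has weight $w$, we have

$$(W^2)_{oo}=(1-w)^2+w^2\ge\tfrac12 .$$

There are at least four leaves and $\operatorname{tr}W^2=1$, so $W$ cannot be nonnegative. The bound $t\ge2m+2$ holds because $2m+2$ is the diameter.

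It remains to prove that $t\ge2L(m-1)-1$. Fix a hub $h$. No bridge has weight zero, since $W^t=J$. The principal submatrix of $W$ on a branch at $h$ is therefore symmetric, tridiagonal and irreducible. It has $m$ distinct eigenvalues, and its eigenvectors are nonzero at the node next to $h$.

Let $\mu\ne0$ be one of these eigenvalues, and let $\phi$ be a unit eigenvector, extended by zero. Then

$$W\phi=W^T\phi=\mu\phi+\beta\mathbf e_h,\qquad\beta\ne0 .$$

Summing the entries gives $\beta=(1-\mu)\mathbf 1^T\phi$, so $\mu\ne1$. Two branches cannot share the eigenvalue $\mu$, since a combination of their vectors would be an eigenvector of $W$ with eigenvalue $\mu\notin\{0,1\}$. Hence the branches at $h$ supply $B\ge L(m-1)$ distinct numbers $\mu$.

Put $G(z)=(zI-W)^{-1}$, which is regular at each such $\mu$. Since

$$\beta\mathbf e_h=(z-\mu)\phi-(zI-W)\phi,$$

and the same identity holds with $W^T$, we get

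$$\beta^2G_{hh}(z)=(z-\mu)^2\phi^TG(z)\phi-(z-\mu).$$

So $G_{hh}$ has a zero with negative derivative at each of the $B$ points.

These points divide the real line into $B+1$ open intervals. Since $G_{hh}(z)\sim1/z$ at infinity, $G_{hh}$ is negative near the left end and positive near the right end of every interval. Each interval thus contains a zero or a pole. The only possible poles are $0$ and $1$, so $G_{hh}$ has at least $2B-1$ real zeros.

Finally, $W^t=J$ gives

$$G(z)=\frac{J}{z-1}+\sum_{j=0}^{t-1}\frac{W^j-J}{z^{j+1}}.$$

Hence $z^t(z-1)G_{hh}(z)$ is a monic polynomial of degree $t$, and $t\ge2B-1$. ∎

## V. NUMERICAL RESULTS

The smallest case of Theorem 3 can be checked by hand. Let nodes $1,2,3$ form a triangle, and attach node $4$ to node $3$. The matrix

$$W=\frac12\begin{bmatrix}1&1&0&0\\-1&1&2&0\\2&0&-1&1\\0&0&1&1\end{bmatrix}\quad\text{has}\quad W^2=\frac12\begin{bmatrix}0&1&1&0\\1&0&0&1\\0&1&1&0\\1&0&0&1\end{bmatrix},\qquad W^3=J .$$

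The bridge has symmetric weights, and the triangle carries a circulation. By Theorem 3, three steps are necessary here, and no finite number suffices once the tail has two nodes.

The table evaluates the bounds of Theorems 1 and 4 for three SMHK networks. The first two are those simulated in Fig. 4 of [2].

| $(n,m,k,L)$ | Nodes | Diameter | Lower bound on steps | Upper bound on steps |
|---|---|---|---|---|
| $(3,2,2,3)$ | 42 | 6 | 6 | 41 |
| $(3,2,2,20)$ | 246 | 6 | 39 | 245 |
| $(3,10,2,10)$ | 606 | 22 | 179 | 605 |

With $m=2$, the diameter stays equal to six as branches are added, while the number of steps grows linearly in $L$.

The improvement concerns the asymptotic factor only. Replacing $W$ by $(W+W^T)/2$ preserves (1) and does not increase $\|W-J\|_2$. The optimal symmetric weights therefore remain optimal for the per-step factor, and the error of a finite-time iteration may grow before it vanishes.

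## VI. CONCLUSION

On SMHK networks with $n,k\ge2$ and a core other than $K_{2,2}$ or $K_{3,3}$, constant signed weights compute the exact average in finite time, although every link in the stars is forced to be symmetric. The same holds on any network with two connected halves of equal size joined by a triangle. A tail containing at least half of the nodes makes this impossible, unless the whole network is a single link. For a fixed core covered by Theorem 1 and branches of length at least two, the least number of steps is proportional to the size of a star.

We have not settled the cores $K_{2,2}$ and $K_{3,3}$, nor characterized the assignable hybrids with stars of unequal sizes. The proofs give no formula for the weights and no bound on the transient. Determining how large the transient must be is the main question for any practical use of these weights.
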